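# A Simplified Proof that the Modified ART 1 Algorithm Preserves the Fast Learning Properties of ART 1

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Serrano-Gotarredona and Linares-Barranco (1996) replaced the quotient in the ART 1 choice function by a difference with coefficients $L_A>L_B>0$. They proved that the resulting algorithm, ART 1$_m$, retains the fast learning properties of ART 1. This paper gives a shorter proof under the same assumptions: binary inputs, finitely many category nodes and, for the search order only, $L_A/L_B<M/(M-1)$ and inputs with at most $M-1$ of their $M$ pixels active. Each template is described by the number of pixels it has in excess of the input and the number it misses. Direct access after learning then follows from one chain of inequalities, and the search order is the lexicographic order of the two numbers.*

**Keywords**—Adaptive resonance theory (ART), Fast learning, Direct access, Search order.

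## 1. INTRODUCTION

The ART 1 network of Carpenter and Grossberg (1987) sorts binary patterns into categories without supervision. In its fast learning form it is a discrete algorithm that ranks stored templates by a quotient. Because division is costly in circuits, Serrano-Gotarredona and Linares-Barranco (1996), hereafter SL, ranked the templates by a difference instead. Their main theorem, which occupies Section 3 of their paper, says that the modified algorithm ART 1$_m$ keeps the properties of the original. The principal ones, stated precisely in Section 3 below, are these:

- *Direct access:* A perfectly learned pattern reaches its category without search. Once learning has stopped, so does every pattern of the training list that can be coded at all.
- *Stable learning:* Learning confirms the choice just made, and each template changes a bounded number of times.
- *Search order:* When the ratio of the two coefficients is close enough to 1 and the input is not all ones, templates contained in the input are tried first. The others follow in an explicit order.
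- *Bias towards new categories:* Raising that ratio favors unused nodes.

Several related analyses are available. Moore (1989) treated ART 1 as a clustering algorithm. Huang et al. (1995) proved template and access properties of Fuzzy ART, including distinctness of templates, and Georgiopoulos et al. (1996) described its search order geometrically. These works concern the quotient. Serrano-Gotarredona et al. (1998) cover the hardware, and Brito da Silva et al. (2019) survey the ART family. For ART 1$_m$, the simplest earlier proof known to us is that of SL, which compares the various kinds of template case by case.

Our proof rewrites the score as a weighted sum of two mismatch counts. That expression is not new. Up to sign, it is the binary form of the choice-by-difference function of Carpenter and Gjaja (1994), which is the closest earlier idea, and it is an instance of the contrast model of Tversky (1977). The principle that a small parameter favors the least change of weights is also known, as the conservative limit (Carpenter et al., 1991; Carpenter & Gjaja, 1994). Our contribution is to carry out the whole proof in terms of the two counts, which removes the case analysis of SL. No earlier result is assumed.

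Section 2 rewrites the algorithm and Section 3 proves the theorem. These two sections contain the entire proof. Section 4 compares it with that of SL, and Section 5 transfers part of it to the original quotient.

## 2. FROM THE MODIFIED CHOICE FUNCTION TO A WEIGHTED DISTANCE

Identify a binary pattern with its set of active pixels in $\Omega=\{1,\dots,M\}$, where $M\ge2$. There are finitely many category nodes $y_j$. Each holds a template $\mathbf z_j\subseteq\Omega$, initially $\Omega$. The parameters are $L_A>L_B>0$, a constant $L_M$, and the vigilance $0<\rho\le1$.

A *trial* presents an input $\mathbf I\subseteq\Omega$ and gives each node the score

$$T_j=L_A|\mathbf I\cap\mathbf z_j|-L_B|\mathbf z_j|+L_M. \tag{1}$$

A node $y_J$ of highest score is selected, with ties broken arbitrarily. There are two possibilities:

(a) If $|\mathbf I\cap\mathbf z_J|\ge\rho|\mathbf I|$, the node passes the vigilance test and *codes* $\mathbf I$. Its template becomes $\mathbf I\cap\mathbf z_J$ and the trial ends.

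(b) Otherwise the node is *reset*, that is, excluded for the rest of the trial, and the selection is repeated. If all nodes are reset, $\mathbf I$ is not coded.

Define the *excess* and the *miss* of a node by

$$e_j=|\mathbf z_j\setminus\mathbf I|,\qquad m_j=|\mathbf I\setminus\mathbf z_j|,$$

and put $\varepsilon=L_A/L_B-1>0$. Substituting $|\mathbf I\cap\mathbf z_j|=|\mathbf I|-m_j$ and $|\mathbf z_j|=|\mathbf I|-m_j+e_j$ in eqn (1) gives

$$T_j=(L_A-L_B)|\mathbf I|+L_M-L_B\,d_j,\qquad d_j=e_j+\varepsilon m_j. \tag{2}$$

Only $d_j$ depends on the node, and no template changes until the search is over. The algorithm therefore consists of three rules:

- **R1 (choice).** Nodes are searched in order of increasing $d_j=e_j+\varepsilon m_j$.
- **R2 (vigilance).** A node passes if and only if $m_j\le(1-\rho)|\mathbf I|$.
- **R3 (learning).** The first node that passes loses its excess pixels, so its pair $(e_J,m_J)$ becomes $(0,m_J)$.

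## 3. ON THE COMPUTATIONAL PROPERTIES OF THE MODIFIED MODEL

We use the following terms.

(a) The input has *direct access* to a node if that node is selected first and codes it.

(b) A template is a *subset template* if $\mathbf z_j\subseteq\mathbf I$, that is, $e_j=0$. It is a *superset template* if $\mathbf z_j\supseteq\mathbf I$, that is, $m_j=0$. It is *mixed* if it is neither.

(c) A node is *uncommitted* if $\mathbf z_j=\Omega$, and *committed* otherwise.

(d) One node *precedes* another if it comes earlier in the order R1, whether or not the search gets that far.

**Theorem** (Serrano-Gotarredona & Linares-Barranco, 1996). *Let $L_A>L_B>0$ and $0<\rho\le1$. For every finite or infinite list of binary inputs and every way of breaking ties, the algorithm of Section 2 has properties A to G and I below. It has property H under the further hypothesis (4).*

The lettering is that of SL. Theorem numbers in the headings refer to Carpenter and Grossberg (1987).

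### A, B. Direct Access to Nested and to Perfectly Learned Patterns (Theorem 1 of ART 1)

> If some node has template $\mathbf I$, then $\mathbf I$ has direct access to a node with that template. Committed nodes have distinct templates. Hence the template of any committed node, presented as an input, has direct access to that very node (B). In particular, this holds for both of two committed nodes with nested templates (A).

*Proof.* We have $d_j\ge0$, with equality exactly when $\mathbf z_j=\mathbf I$, and such a node passes R2. This proves the first claim.

Two committed templates could first coincide only on a trial in which some $\mathbf z_J$ shrinks to an existing template $\mathbf z_k$. On that trial $e_J>0$ and $(e_k,m_k)=(0,m_J)$. Then $y_k$ precedes $y_J$ and also passes R2, so the search could not have reached $y_J$. □

### C, D. Stable Choice and Fixed Order of Search (Theorems 2 and 3 of ART 1)

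> Reading out the selected template does not overturn the selection (C). The initial scores determine the order of search, up to ties, however many resets occur (D).

*Proof.* The scores (1) depend only on the input and the templates, which are fixed during the search. □

### E. Learning within One Trial (Theorem 4 of ART 1)

> When $y_J$ codes $\mathbf I$, its score does not decrease, and it increases if the template changes. The other scores and the set $\mathbf I\cap\mathbf z_J$ are unchanged. Thus learning confirms the choice and causes no reset.

*Proof.* R3 alters only $\mathbf z_J$, and only outside $\mathbf I$. By eqn (2) it adds $L_Be_J$ to $T_J$. □

### F. Stability of Learning (Theorem 5 of ART 1)

> The successive values of each template form a decreasing chain of sets. Each weight therefore equals 1 until the trial, if any, on which its pixel is deleted, and equals 0 afterwards. A node changes at most $M-1$ times once committed, and at most $M-1$ times in all if no input is empty. After finitely many trials no template changes again.

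*Proof.* R3 only deletes pixels, and a committed template has at most $M-1$ of them. If no input is empty, each update leaves at least $\rho|\mathbf I|>0$ of the original $M$ pixels. Since there are finitely many nodes, there are finitely many changes in total. □

### G. Direct Access Once Learning Has Stopped (Theorem 6 of ART 1)

> Consider a trial that changes no template, such as any trial after learning has stabilized. Either $\mathbf I$ has direct access to a node with a subset template of largest size, or no node can code $\mathbf I$. In the second case no node is uncommitted.

*Proof.* Suppose that $y_J$ codes $\mathbf I$. Its template does not change, so $e_J=0$. A node $y_k$ preceding it would satisfy

$$\varepsilon m_k\le d_k\le d_J=\varepsilon m_J, \tag{3}$$

so it would pass R2, and the search would not reach $y_J$. Hence $y_J$ is first. Subset templates have $d_j=\varepsilon(|\mathbf I|-|\mathbf z_j|)$, so none is larger than $\mathbf z_J$.

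If $\mathbf I$ is not coded, every node fails R2. An uncommitted node has $m_j=0$ and cannot fail. □

### H. Order of Search (Theorem 7 of ART 1)

> Assume that
> $$\frac{L_A}{L_B}<\frac{M}{M-1}\qquad\text{and}\qquad|\mathbf I|\le M-1. \tag{4}$$
>
> (a) Subset templates precede all others and come in order of decreasing size. If a largest one is reset, all of them are.
>
> (b) Suppose that all subset templates have been reset and that no template is mixed. Then the next node, if any remains, codes $\mathbf I$. It holds a smallest committed superset template if one exists, and is uncommitted otherwise.
>
> (c) A mixed template $\mathbf z_j$ precedes a superset template $\mathbf z_J$ if and only if
> $$|\mathbf z_j|<|\mathbf z_J|\qquad\text{and}\qquad\frac{|\mathbf I|-|\mathbf I\cap\mathbf z_j|}{|\mathbf z_J|-|\mathbf z_j|}<\frac{L_B}{L_A}. \tag{5}$$
>
> (d) A mixed template $\mathbf z_j$ precedes an uncommitted node if and only if $T_j>L_A|\mathbf I|-L_BM+L_M$.

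*Proof.* By (4), $\varepsilon<1/(M-1)$ and $m_j\le M-1$, so $0\le\varepsilon m_j<1$. Thus $e_j$ is the integer part of $d_j$ and $\varepsilon m_j$ is its fractional part. Consequently, *the nodes are searched in the lexicographic order of the pairs $(e_j,m_j)$, and only equal pairs tie.*

(a) The nodes with $e_j=0$ come first, in order of increasing $m_j=|\mathbf I|-|\mathbf z_j|$. If the least of these misses violates R2, all of them do.

(b) Every remaining node has $m_j=0$ and passes R2. The first of them has the least $e_j=|\mathbf z_j|-|\mathbf I|$, and committed templates are smaller than $\Omega$.

(c), (d) Let $\mathbf z_J\supseteq\mathbf I$. Since $m_j>0=m_J$, the two nodes do not tie, so $y_j$ precedes $y_J$ exactly when $T_j>T_J$. For $\mathbf z_J=\Omega$ this is (d). In general eqn (1) gives

$$T_j-T_J=L_B\bigl(|\mathbf z_J|-|\mathbf z_j|\bigr)-L_Am_j. \tag{6}$$

As $m_j=|\mathbf I|-|\mathbf I\cap\mathbf z_j|>0$, this is positive exactly when (5) holds. □

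### I. Bias towards Uncommitted Nodes

> An uncommitted node has a higher score than a committed node $y_j$ if and only if
> $$\frac{L_A}{L_B}\bigl(|\mathbf I|-|\mathbf I\cap\mathbf z_j|\bigr)>M-|\mathbf z_j|.$$
> For a given input and template, this condition does not involve $\rho$, and it remains true when $L_A/L_B$ is increased.

*Proof.* Equation (6) requires only $\mathbf z_J\supseteq\mathbf I$. Take $\mathbf z_J=\Omega$. □

This completes the proof of the theorem.

### J. Remarks

SL also list self-scaling and variable coarseness. These belong to the vigilance test, which the modification leaves alone. Both are visible in R2, where the tolerated miss is proportional to $|\mathbf I|$ and shrinks as $\rho$ grows.

Two points of wording above are forced by ties. In G, a largest subset template need not be unique, as the input $\{1,2\}$ and the templates $\{1\}$ and $\{2\}$ show. In B, a node that has coded only the input $\Omega$ cannot be distinguished from an unused node, so uniqueness is asserted for committed nodes.

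## 4. ON THE DIFFERENCES BETWEEN THE EARLIER PROOF AND THE PRESENT ONE

SL work with $|\mathbf I\cap\mathbf z_j|$ and $|\mathbf z_j|$. These quantities enter the score with opposite signs and constrain each other, so each comparison needs its own estimate. The excess and the miss are nonnegative and enter with the same sign. Moreover, vigilance tests only the miss, while learning changes only the excess. Table 1 shows the effect. Properties C, D and F were already immediate, and our arguments for them are essentially those of SL.

**TABLE 1**

| Property | Proof in SL (their equation numbers) | Present proof |
|---|---|---|
| A, B | Two separate proofs, the second split by template size, (14)–(21) | $d_j=0$ only at the input itself |
| E | Recomputation of the score, (22)–(24) | The score gains $L_Be_J$ |
| G | Two cases according to the first node selected, (28)–(34) | The single chain (3) |
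| H, I | Six parts for H, one with two subparts, and a computation for I, (39)–(54) | One lexicographic order and eqn (6) |

The shorter proof also settles two points that SL leave implicit. Their proof of B uses, without proving it, that no other node holds the same template. Their equivalences in H compare scores strictly and do not discuss ties. We have shown that committed templates are distinct and that those ties cannot occur.

The statement of H simplifies as well. By the lexicographic order, under (4) condition (5) says just that $|\mathbf z_j\setminus\mathbf I|<|\mathbf z_J\setminus\mathbf I|$, and the condition in (d) says that $\mathbf I\cup\mathbf z_j\ne\Omega$. Within the range (4), the order of search does not depend on $L_A/L_B$ at all.

## 5. EXTENDING THE PROOF TO THE ORIGINAL CHOICE FUNCTION

Replace eqn (1) by the quotient of fast learning ART 1,

$$T_j=\frac{L|\mathbf I\cap\mathbf z_j|}{L-1+|\mathbf z_j|},\qquad L>1,$$

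and assume that no input is empty. A node that passes R2 then has a positive score, and every positive score satisfies

$$\frac{L}{T_j}=1+\frac{L-1+e_j}{|\mathbf I|-m_j}.$$

The right side increases strictly with each of $e_j$ and $m_j$. Hence a pair $(e,m)$ that passes R2 outscores every different pair $(e',m')$ with $e'\ge e$ and $m'\ge m$.

No other comparison of scores is needed for A to G. For A, B and E, the pair $(0,0)$ beats all others, and $(0,m_J)$ beats $(e_J,m_J)$ when $e_J>0$. For G, the coding pair $(0,m_J)$ beats every pair with a larger miss, hence every node that fails R2. It would in turn be beaten by any larger subset template. Properties C, D and F need no comparison. Therefore A to G also hold for the quotient.

## 6. CONCLUSIONS

In terms of excess and miss, ART 1$_m$ minimizes a positive combination of two counts, tests one of them, and sets the other to zero. The theorem of Serrano-Gotarredona and Linares-Barranco follows from this description under its original hypotheses. Its two longest arguments reduce to the chain (3) and to separating a number into its integer and fractional parts. Like that theorem, our results concern fast learning and make no claim about the differential equation models.

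## APPENDIX

The Appendix of SL considers two choice functions of Carpenter and Gjaja (1994). We take them in the binary form given there and write $\delta$ for their parameter:

$$\begin{aligned}
\text{Function 1:}\quad&|\mathbf I\cap\mathbf z_j|-|\mathbf z_j|+\delta\bigl(|\mathbf z_j|-|\mathbf I\cup\mathbf z_j|\bigr)=-(e_j+\delta m_j),\\
\text{Function 2:}\quad&|\mathbf I\cap\mathbf z_j|-|\mathbf z_j|+\delta\bigl(|\mathbf z_j|-|\mathbf I|\bigr)=-\bigl((1-\delta)e_j+\delta m_j\bigr).
\end{aligned}$$

SL observe that Function 2, for $0<\delta<1$, is equivalent to ART 1$_m$ with $L_A/L_B=1/(1-\delta)$. They treat Function 1 separately and redo their calculations for it in their Table A.1. By eqn (2), however, Function 1 with $\delta>0$ ranks the nodes exactly as ART 1$_m$ does with $L_A/L_B=1+\delta$. The theorem therefore applies to it with no further proof.

For Function 1 the threshold in (5) is accordingly $1/(1+\delta)$. This corrects the threshold $\delta$ in eqn (A.7) of SL. For example, take $M=5$, $\delta=0.1$, $\mathbf I=\{1,2\}$, $\mathbf z_j=\{1,3\}$ and $\mathbf z_J=\{1,2,3,4\}$. The mixed template comes first, since $d_j=1.1<2=d_J$, although the quotient in (5) equals $1/2>\delta$.
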